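\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\m}{\mathsf m}
\newcommand{\Cov}{\mathsf C}
\newcommand{\ttr}{\mathsf t}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\title{Evaporation of finite ensembles in polarized\\ consensus-based sampling with narrow Gaussian kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polarized consensus-based sampling (CBS) with a Gaussian kernel of any width $\kappa$ preserves Gaussian targets in the mean-field regime. We show that, for narrow kernels, no finite ensemble inherits this property in the long run, even approximately. For the standard Gaussian target in any dimension and inverse temperature $\beta$ with $\beta\kappa^2<1$, every invariant probability measure of the continuous-time particle system is concentrated on consensus states. Moreover, an ensemble of distinct particles evaporates: almost surely, outside a set of times of density zero, any given ball contains at most $3+3/\beta$ particles, however large the ensemble is. The same holds for Gaussian mixtures if the kernel is sufficiently narrow, and for potentials asymptotic to a multiple of $|x|^p$ with $0<p<2$ for every kernel width. For the one-dimensional Gaussian target the threshold is sharp. If $\beta\kappa^2>1$ and the ensemble exceeds an explicit size, the dynamics are ergodic off the consensus set.
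\end{abstract}

\section{Introduction}

Consensus-based methods replace gradients by weighted averages over an ensemble of particles. They were introduced for optimization in \cite{PTTM} and adapted in \cite{CHSV} to sampling from a density proportional to $\exp(-V)$. Since all particles share one mean and one covariance, consensus-based sampling (CBS) cannot represent several modes. Bungert, Roith and Wacker \cite{BRW} addressed this by computing a separate mean and covariance for each particle with the help of a kernel. Their theoretical result on the resulting \emph{polarized CBS} method is that Gaussian targets remain stationary for the mean-field dynamics, for Gaussian kernels of arbitrary width $\kappa$ and every inverse temperature $\beta$. The long-time behavior of the particle system was left open.

Results on related methods suggest that this should carry over to large ensembles. For standard CBS, mean-field limits on bounded time intervals are available \cite{GHV,KWZ}. For consensus-based optimization they hold uniformly in time under suitable assumptions \cite{BEZ,GHKV}. The affine invariant Langevin sampler of \cite{GNR} is ergodic for finite ensembles; see \cite{TC} for geometric rates and for a divergence caused by time discretization. CBS can also be made ergodic by a Metropolis step \cite{SWZ}. Localized covariances were used earlier in \cite{LMW,RW}. The work closest to ours after \cite{BRW} is \cite{BBPNS}, which derives a variant of polarized CBS, proves mean-field exactness for Gaussians, and finds the variant more robust in experiments. We are not aware of any result on the existence of an equilibrium for polarized CBS with finitely many particles.

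In this paper we show that for narrow kernels there is no such equilibrium apart from consensus. To see the mechanism, let $V(x)=|x|^2/2$ and place one particle at a large distance $r$ from a group near the origin. It gives the weight $e^{-\beta r^2/2}$ to itself and roughly $e^{-r^2/(2\kappa^2)}$ to the others. If $\beta\kappa^2<1$, its own weight dominates, so its drift and its noise are both exponentially small in $r^2$.

This picture is not yet a proof, because the other particles remain mobile and can come to fetch the outlier. We therefore construct excursions during which \emph{all} particles are isolated. They form a ladder along a line, spaced so that all but the innermost one move on the same exponential time scale. The ladder doubles in size with a probability that is bounded below independently of its size. Hence an excursion of length $T$ has probability at least $(\log T)^{-C}$, which is incompatible with stationarity.

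\paragraph{Main contributions}
All results concern the continuous-time dynamics in sampling mode with a Gaussian kernel and $J<\infty$ particles. The condition on the kernel is expressed through \emph{escape directions} (Definition~\ref{def:escape}). Along these, $V$ grows like a power and more slowly than $|x|^2/(2\beta\kappa^2)$.
\begin{itemize}
\item Section~\ref{ss:none}: If there is one escape direction, no invariant probability measure charges the ensembles that affinely span $\R^d$ (Theorem~\ref{thm:none}).
\item Section~\ref{ss:evap}: If all directions are escape directions and the initial positions are distinct, at most $3+3/\beta$ particles lie in any given ball, except at times of density zero (Theorem~\ref{thm:evap}).
\item Section~\ref{ss:wide}: For $d=1$, $V(x)=x^2/2$, $\beta\kappa^2>1$ and $J>\max\{9,6+6/\beta\}$, the dynamics are ergodic off the consensus set (Theorem~\ref{thm:wide}).
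\item Section~\ref{sec:examples}: We deduce that the mean-field limit cannot be uniform in time for Gaussian targets and narrow kernels, and we apply our results to the bimodal example of \cite{BRW}.
\end{itemize}

\section{Model and analysis}

Throughout, $V:\R^d\to[0,\infty)$ is locally Lipschitz, $\beta,\kappa>0$, $J\ge2$, and $b:=1+\beta$. We write $[J]:=\{1,\dots,J\}$. The constants $c,C>0$ may depend on these data and may change from line to line.

\subsection{Polarized consensus-based sampling}

For a configuration $X=(x_1,\dots,x_J)\in\XX:=(\R^d)^J$ and $x\in\R^d$, let $w_j(x)$ be the probability weights proportional to $\exp\big(-\frac{|x-x_j|^2}{2\kappa^2}-\beta V(x_j)\big)$, and set
\[
\m(x):=\sum_j w_j(x)x_j,\qquad \Cov(x):=\sum_j w_j(x)\,(x_j-\m(x))\otimes(x_j-\m(x)).
\]
We abbreviate $w_{ij}:=w_j(x_i)$, $\m_i:=\m(x_i)$ and $\Cov_i:=\Cov(x_i)$. The sampler of \cite{BRW} is the It\^o system
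\begin{equation}\label{eq:CBS}
\boxed{\d x_i=(\m_i-x_i)\d t+\sqrt{2b\,\Cov_i}\d W_i,\qquad i\in[J].}
\end{equation}
Its generator and carr\'e du champ are
\[
\LL f=\sum_i\big((\m_i-x_i)\cdot\nabla_if+b\,\Cov_i:\nabla_i^2f\big),\qquad
\Gamma(f,g)=b\sum_i\nabla_if\cdot\Cov_i\nabla_ig,
\]
and $\Gamma(f):=\Gamma(f,f)$. As in \cite{GNR} we use a non-symmetric square root, namely
\begin{equation}\label{eq:SDE}
\d x_i=(\m_i-x_i)\d t+\sum_j\sqrt{2b\,w_{ij}}\,(x_j-\m_i)\d B_{ij}
\end{equation}
with independent scalar Brownian motions $B_{ij}$. This system has the same generator, and its coefficients are locally Lipschitz with linear growth. So the martingale problem is well-posed, and \eqref{eq:CBS} and \eqref{eq:SDE} define the same strong Markov process $X_t$. The particles stay in the affine hull of their initial positions. In particular, every point of the consensus set $\DD:=\{x_1=\dots=x_J\}$ is fixed.

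\begin{definition}\label{def:escape}
A unit vector $e$ is an \emph{escape direction} if there are $p\in(0,2]$ and $q>0$ such that
\[
\lim_{|r|\to\infty}\frac{V(re+y)}{|r|^p}=\frac q2\quad\text{locally uniformly in }y\in\R^d,
\]
where in the case $p=2$ we also require $\beta\kappa^2q<1$.
\end{definition}

We bound probabilities from below by steering the process, as in the support theorem \cite{SV}. Let $\sigma$ be a bounded stopping time and let $v=(v_{ij})$ be progressively measurable with $\int_0^\sigma|v|^2\d t\le H$ for a constant $H$. Let $\PP^v$ have the density $\exp(\int_0^\sigma v\cdot\d B-\frac12\int_0^\sigma|v|^2\d t)$. By Girsanov's theorem, under $\PP^v$ and up to time $\sigma$, equation \eqref{eq:SDE} has the additional drift $\sum_j\sqrt{2bw_{ij}}(x_j-\m_i)v_{ij}$. The density has second moment at most $e^H$, so every event $E$ satisfies
\begin{equation}\label{eq:girsanov}
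\PP(E)\ge e^{-H}\,\PP^v(E)^2.
\end{equation}

\subsection{Absence of equilibria for narrow kernels}\label{ss:none}

Fix an initial configuration $X_0$ such that $\operatorname{span}\{x_i-x_j\}$ contains an escape direction $e$. On its affine hull $\mathcal H$, of dimension $n\ge1$, we use orthonormal coordinates $x_i=(\xi_i,y_i)\in\R\times\R^{n-1}$ with first axis parallel to $e$. We write $\xi=(\xi_i)_i$ and $Y=(y_i)_i$, with $Y=0$ if $n=1$.

Let $s:=\beta\kappa^2q$ if $p=2$, and $s:=0$ otherwise. Define
\[
\theta:=\frac{1-s}{1+s}\in(0,1],\qquad
D(u,u'):=\frac{(u-u')^2-s(u^2-u'^2)}{2\kappa^2}=\frac{1+s}{2\kappa^2}(u-u')(\theta u-u').
\]
If $\xi=R\eta$, then as $R\to\infty$, uniformly for bounded $\eta$ and $|Y|\le1$,
\begin{equation}\label{eq:depth}
\frac{w_{ij}}{w_{ii}}=\exp\big(-R^2D(\eta_i,\eta_j)+o(R^2)\big).
\end{equation}
The function $D$ is $2$-homogeneous, and for $u>0$ it decreases in $u'\in(-\infty,\theta u]$. The \emph{ladder} $z\in\R^J$ is defined recursively by
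\[
z_1=0,\qquad z_i>z_{i-1}/\theta,\qquad D(z_i,z_{i-1})=1.
\]
We fix $\eps_0>0$ so small that on the compact tube
$\mathcal T:=\{\eta:|\eta-rz|_\infty\le\eps_0\text{ for some }r\in[1,2]\}$ we have
\begin{equation}\label{eq:tube}
|\eta_1|<\eta_2,\qquad \eta_{i-1}<\theta\eta_i,\qquad D(\eta_i,\eta_{i-1})\ge\tfrac34\qquad(i\ge2).
\end{equation}
For $\eps,\delta>0$ let $\mathcal B:=\{\eta:|\eta_1|\le\delta,\ |\eta_i/z_i-1|\le\eps\text{ for }i\ge2\}$.

\begin{lemma}[Doubling the ladder]\label{lem:double}
There are $\eps,\delta,p_0>0$ and $U,\Lambda,R_0\ge1$ with the following property. Let $R\ge R_0$ and start the process in $\mathcal H^J$ with $\xi(0)/R\in\mathcal B$ and $|Y(0)|<1/\Lambda$. Then there is a bounded stopping time $\sigma$ such that, with probability at least $p_0$,
\[
\frac{\xi(t)}R\in\mathcal T\ \text{ for }t\le\sigma,\qquad
\frac{\xi(\sigma)}{2R}\in\mathcal B,\qquad |Y(\sigma)|\le\Lambda|Y(0)|,\qquad \sigma\ge\frac{e^{R^2/2}}U.
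\]
\end{lemma}

\begin{proof}
We choose $\eps,\delta,U,\Lambda,R_0$ in this order. The constants $c,C$ depend neither on them nor on $R$. Put $\eta:=\xi/R$, $Z:=\sum_iz_i$, and
\[
a:=\max_{i\ne j}\frac{w_{ij}}{w_{ii}},\qquad \tau(t):=\int_0^ta\d t'.
\]
Let $\sigma$ be the first time at which $\eta\in\partial\mathcal T$, or $|Y|=1$, or $\tau=1/U$. For fixed $R$ the rate $a$ is bounded away from zero before $\sigma$, so $\sigma$ is bounded.

\emph{Step 1: The fastest particle.} Let $t\le\sigma$ and let $R_0$ be large. By \eqref{eq:tube} and Definition~\ref{def:escape}, for $i>j$ we have $V(x_i)>V(x_j)$, and hence $w_{ij}/w_{ii}>w_{ji}/w_{jj}$. Also $D(\eta_i,\eta_j)\ge D(\eta_i,\eta_{i-1})+c$ for $j<i-1$. By \eqref{eq:depth}, the maximum defining $a$ is therefore attained at a pair $(\iota,\iota-1)$, and
\begin{equation}\label{eq:fastest}
a\le e^{-R^2/2},\qquad D(\eta_\iota,\eta_{\iota-1})\le\min_{i\ge2}D(\eta_i,\eta_{i-1})+\delta.
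\end{equation}
In case of ties we take the smallest such $\iota$.

\emph{Step 2: The control.} We let $v_{\iota,\iota-1}$ be the only non-zero control, and choose it so that the additional drift of $\eta_\iota$ equals $UZa$. Since $w_{\iota,\iota-1}\ge a/2$ and $e\cdot(\m_\iota-x_{\iota-1})\ge cR$, we have $|v|\le CU\sqrt a$. Thus
\[
\int_0^\sigma|v|^2\d t\le CU^2\tau(\sigma)\le CU.
\]
Under $\PP^v$ we write $\eta(t)=\eta(0)+A(t)+F(t)$, where $A_i(t):=UZ\int_0^t1_{\{\iota=i\}}a\d t'$. Because $w_{ij}\le a$ for $i\neq j$, the drift of $F$ and the rate of its quadratic variation are at most $Ca$. Doob's inequality gives $\EE^v\sup_{t\le\sigma}|F|^2\le C/U$.

Likewise, the drift of $Y$, including the control, is at most $CUa|Y|$, and its quadratic variation has rate at most $Ca|Y|^2$. So $e^{-CU\tau}|Y|^2$, stopped at $\sigma$, is a supermartingale. For $U$ and $\Lambda$ large, the event
\[
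E:=\Big\{\sup_{t\le\sigma}|F|\le\delta,\ \sup_{t\le\sigma}|Y|\le\Lambda|Y(0)|\Big\}
\]
has $\PP^v(E)\ge\frac12$. By \eqref{eq:girsanov}, $\PP(E)\ge p_0:=\frac14e^{-CU}$.

\emph{Step 3: The shape is preserved on $E$.} Let $\zeta_1:=0$ and $\zeta_i:=\eta_i(0)+A_i$ for $i\ge2$, so that $|\zeta-\eta|_\infty\le2\delta$. For small $\delta$, \eqref{eq:tube} gives $\zeta_{i-1}<\theta\zeta_i$. The functions
\[
r_+:=\max_{i\ge2}\zeta_i/z_i,\qquad r_-:=\min_{i\ge2}\zeta_i/z_i
\]
are absolutely continuous and non-decreasing. At almost every time with $\dot r_+>0$, the index $\iota$ attains the maximum. Let $k$ attain the minimum at such a time. Then $\zeta_{\iota-1}\le r_+z_{\iota-1}$ and $\zeta_{k-1}\ge r_-z_{k-1}$. The homogeneity and monotonicity of $D$, together with \eqref{eq:fastest}, yield
\[
r_+^2\le D(\zeta_\iota,\zeta_{\iota-1})\le D(\zeta_k,\zeta_{k-1})+C\delta\le r_-^2+C\delta.
\]
Since $r_-\ge1-\eps\ge\frac12$ is non-decreasing, for $\delta$ small we obtain
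\begin{equation}\label{eq:shape}
r_+(t)\le\max\{1+\eps,\ r_-(t)+\eps/2\}\qquad\text{for all }t\le\sigma.
\end{equation}
In particular, $r_+-r_-\le2\eps$. The average $\bar r:=\sum_i\zeta_i/Z$ lies in $[r_-,r_+]$ and satisfies $|\bar r-1-U\tau|\le\eps$. Hence
\[
|\eta-(1+U\tau)z|_\infty\le3\eps z_J+2\delta<\eps_0
\]
if $\eps$ and $\delta$ are small. Since also $|Y|<1$ on $E$, we must have $\tau(\sigma)=1/U$. By \eqref{eq:fastest} this implies $\sigma\ge e^{R^2/2}/U$.

At time $\sigma$ we have $r_+\ge2-\eps>1+\eps$, so \eqref{eq:shape} gives $r_+-r_-\le\eps/2$. It follows that $|\eta_i/z_i-2|\le\frac32\eps+\delta/z_2\le2\eps$ for $i\ge2$, and $|\eta_1|\le2\delta$. This says that $\eta(\sigma)/2\in\mathcal B$.
\end{proof}

The transverse coordinates may grow by the factor $\Lambda$ in each step. We compensate for this by flattening the ensemble beforehand.

\begin{lemma}[Flattening the ensemble]\label{lem:flat}
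Fix $\eps,\delta,R_0>0$. After a suitable relabeling of the particles there is $p_1>0$ such that, for every integer $l\ge0$ and some deterministic time $t_l\le l+1$,
\[
\PP_{X_0}\big(\xi(t_l)/R_0\in\mathcal B,\ |Y(t_l)|\le2^{-l}\big)\ge p_1^{\,l+1}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal O\subset\mathcal H^J$ be the open set of configurations that affinely span $\mathcal H$. Choose $X^*=(R_0z,Y^*)\in\mathcal O$ with $|Y^*|\le\frac12$. If $J>n+1$, then $\mathcal O$ is connected. If $J=n+1$, it has two components, which a transposition of labels exchanges. So we may assume that a smooth path in $\mathcal O$ joins $X_0$ to $X^*$. The segment from $X^*$ to $X^{**}:=(R_0z,Y^*/2)$ also lies in $\mathcal O$.

Choose $\delta'>0$ so that the closed $2\delta'$-neighborhood $\mathcal K$ of these two paths lies in $\mathcal O$, and so that $\xi/R_0\in\mathcal B$ and $|Y|\le1$ on the ball $B(X^*,\delta')$.

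The process $X^l:=(\xi,2^lY)$ solves \eqref{eq:SDE} with the weights $w_{ij}$ evaluated at $X$. While $X^l\in\mathcal K$, the configuration $X$ lies in a bounded set independent of $l$, so $w_{ij}\ge c$. Hence $X^l$ has bounded coefficients and is elliptic on $\mathcal H^J$ there, uniformly in $l$.

Let $\gamma:[0,1]\to\mathcal H^J$ be either the path from $X_0$ to $X^*$, or a segment from a point of $B(X^*,\delta')$ to $X^{**}$. Start $X^l$ at $\gamma(0)$. Until it leaves $\mathcal K$, a control with $|v|\le CU'$ produces the additional drift $U'\dot\gamma(U't)$. Under $\PP^v$ the difference $X^l_t-\gamma(U't)$ has bounded drift and diffusion coefficients. For a large $U'\ge1$ it stays smaller than $\delta'/2$ on $[0,1/U']$ with probability at least $\frac12$. By \eqref{eq:girsanov}, the same event has $\PP$-probability at least some $p_1>0$ independent of $l$ and $\gamma$.

We apply this first to $X^0$ and the path to $X^*$, and then successively to $X^0,\dots,X^{l-1}$ and the segments. This is possible because $X^j\in B(X^{**},\delta'/2)$ implies $X^{j+1}\in B(X^*,\delta')$. The Markov property gives the claim with $t_l=(l+1)/U'$.
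\end{proof}

\begin{proposition}[Long excursions]\label{prop:long}
Assume that at $X_0$ the space $\operatorname{span}\{x_i-x_j\}$ contains an escape direction. For every closed ball $\mathcal A\subset\XX$ there is $C>0$ such that, for all large $N$,
\[
\pi_N(X_0):=\PP_{X_0}\big(X_t\notin\mathcal A\text{ for all }t\in[N,N^2]\big)\ge(\log N)^{-C}.
\]
\end{proposition}

\begin{proof}
Take the constants of Lemma~\ref{lem:double}. Enlarge $R_0$ so that $\xi/R\in\mathcal T$ with $R\ge R_0$ implies $X\notin\mathcal A$, for any labeling. Let $k\ge0$ be minimal with $\exp(4^kR_0^2/2)\ge UN^2$, and let $l$ be minimal with $2^{-l}<\Lambda^{-k-1}$. Both are $O(\log\log N)$.

We apply Lemma~\ref{lem:flat}, and then Lemma~\ref{lem:double} with $R=R_0,2R_0,\dots,2^kR_0$. By the strong Markov property, all steps succeed with probability at least $p_1^{l+1}p_0^{k+1}\ge(\log N)^{-C}$. In that case $X_t\notin\mathcal A$ from time $t_l\le N$ until the end of the last step, which alone lasts at least $N^2$.
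\end{proof}

\begin{theorem}\label{thm:none}
Let $\mu$ be an invariant probability measure of \eqref{eq:CBS}. Then for $\mu$-almost every configuration, $\operatorname{span}\{x_i-x_j\}$ contains no escape direction. In particular:
\begin{enumerate}
\item[(i)] If there is an escape direction, $\mu$ vanishes on the configurations that affinely span $\R^d$.
\item[(ii)] If every unit vector is an escape direction, then $\mu(\DD)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the counting argument behind Kac's recurrence lemma. Let $\mathcal A$ be a closed ball and $N\in\mathbb N$. The events
\[
\{X_{jN}\in\mathcal A,\ X_{jN+t}\notin\mathcal A\text{ for all }t\in[N,N^2]\},\qquad j=0,\dots,N-1,
\]
are disjoint and have equal probability under $\PP_\mu$. Thus $\int_{\mathcal A}N\pi_N\d\mu\le1$. By Fatou's lemma, $\liminf_NN\pi_N<\infty$ holds $\mu$-almost everywhere on $\mathcal A$. On the other hand, Proposition~\ref{prop:long} gives $N\pi_N\to\infty$ whenever the span contains an escape direction. We conclude by exhausting $\XX$ with balls.
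\end{proof}

\subsection{Evaporation of the ensemble}\label{ss:evap}

Theorem~\ref{thm:none} still allows the ensemble to spend its time near consensus. To exclude this we study limits of occupation measures on the boundary of the state space, an approach familiar from stochastic persistence theory \cite{Ben}.

Let $\overline\XX:=(\R^d\cup\{\infty\})^J$, which is compact. For $I\subset[J]$, let $\XX_I\cong(\R^d)^I$ be the set on which exactly the particles in $I$ are finite. Since $V\ge0$ and the kernel is Gaussian, the weights $w_j(x)$ and all their moments extend continuously to configurations with at least one finite particle, where particles at $\infty$ get weight zero. If $f\in C_c^2((\R^d)^I)$ is viewed as a function on $\XX$, then $\LL f$ and $\Gamma(f)$ extend continuously to $\overline\XX$, and they vanish if some $x_i$ with $i\in I$ is infinite. We set $\nu_T:=\frac1T\int_0^T\delta_{X_t}\d t$.

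By It\^o's formula and the law of large numbers for martingales, $\int\LL f\d\nu_T\to0$ almost surely for each such $f$. Using countable dense families, we find that almost surely every weak limit point $\nu$ of $\nu_T$ as $T\to\infty$ satisfies
\begin{equation}\label{eq:limit}
\int\LL f\d\nu=0\qquad\text{for all }\emptyset\ne I\subset[J]\text{ and }f\in C_c^2((\R^d)^I).
\end{equation}
We combine this with Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}: if a diffusion operator $\LL$ with continuous coefficients has a well-posed martingale problem, then every finite measure $\mu$ with $\int\LL f\d\mu=0$ for all $f\in C_c^\infty$ is invariant.

Next we show that large clusters resist collapse. For $I\subset[J]$ with barycenter $\bar x_I$, define
\begin{gather*}
Q_I:=\sum_{i\in I}|x_i-\bar x_I|^2,\qquad \ttr_I:=\max_{i\in I}\operatorname{tr}\Cov_i,\qquad w_I:=\min_{i,j\in I}w_{ij},\\
M_I:=\max_{x\in\operatorname{conv}\{x_i:\,i\in I\}}\sum_jw_j(x)|x_j-\m(x)|^4.
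\end{gather*}

\begin{lemma}[Spread of a cluster]\label{lem:cluster}
Let $K:=|I|\ge4$ and $\eps\in(0,1)$. On $\{Q_I>0\}$ we have $\ttr_I/Q_I\ge w_I$ and
\[
\LL(-\log Q_I)\le2-2b(K-3-\eps)\frac{\ttr_I}{Q_I}+C_\eps M_I,\qquad \Gamma(\log Q_I)\le4b\frac{\ttr_I}{Q_I}.
\]
If $Q_I>0$ initially, then almost surely $Q_I>0$ for all times.
\end{lemma}

\begin{proof}
Write $Q=Q_I$ and $\ttr(x):=\operatorname{tr}\Cov(x)>0$. For $i\in I$ we have $\ttr(x_i)\ge w_I\sum_{j\in I}|x_j-\m_i|^2\ge w_IQ$.

From $\nabla w_j=\kappa^{-2}w_j(x_j-\m)$ we get $\nabla\m=\kappa^{-2}\Cov$, so the map $\m$ is monotone. We also get $\nabla\ttr=\kappa^{-2}\sum_jw_j|x_j-\m|^2(x_j-\m)$. By Cauchy--Schwarz, $|\nabla\sqrt\ttr|\le\sqrt{M_I}/(2\kappa^2)$ on the convex hull of the cluster. These two facts imply
\[
\sum_{i\in I}(x_i-\bar x_I)\cdot\m_i\ge0,\qquad
\min_{i\in I}\ttr(x_i)\ge\Big(1-\frac{\eps}{K-1}\Big)\ttr_I-C_\eps M_IQ.
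\]
Since $\nabla_iQ=2(x_i-\bar x_I)$ and $\nabla_i^2Q=2(1-1/K)\,\mathrm{Id}$ for $i\in I$, it follows that
\[
\LL Q\ge-2Q+2b(K-1-\eps)\ttr_I-C_\eps M_IQ,\qquad\Gamma(Q)\le4b\,\ttr_IQ.
\]
The identity $\LL\log Q=\LL Q/Q-\Gamma(Q)/Q^2$ gives the stated bounds.

The last claim follows by McKean's argument, as in \cite{GNR}. On a ball in $\XX$, the function $-\log Q$ is bounded below and $\LL(-\log Q)$ is bounded above. By Dynkin's formula, the probability that $Q$ reaches $1/k$ before a fixed time and before $X$ leaves the ball is $O(1/\log k)$. Now let $k$, the radius and the time tend to infinity, in this order.
\end{proof}

\begin{theorem}\label{thm:evap}
Assume that every unit vector is an escape direction and that the initial positions are pairwise distinct. Then almost surely, for every closed ball $B\subset\R^d$ and every $\delta>0$, the fraction of times in $[0,T]$ at which $B$ contains
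\begin{itemize}
\item two particles at distance at least $\delta$, or
\item more than $3+3/\beta$ particles,
\end{itemize}
tends to zero as $T\to\infty$. In particular, the empirical measure $\rho_t:=\frac1J\sum_i\delta_{x_i(t)}$ satisfies
\begin{equation}\label{eq:evap}
\limsup_{T\to\infty}\frac1T\int_0^T\rho_t(B)\d t\le\frac{3+3/\beta}J.
\end{equation}
\end{theorem}

\begin{proof}
Both events define closed subsets of $\overline\XX$. So it suffices to show that almost surely they are null sets for every limit point $\nu$ of $\nu_T$.

\emph{Step 1: The finite particles coincide $\nu$-almost everywhere.} We prove this on $\XX_I$ by downward induction on $|I|$. It is trivial for $|I|\le1$. Let $f\in C_c^2((\R^d)^I)$. On $\XX_{I'}$ the function $\LL f$ vanishes unless $I'\supset I$. If $I'\supsetneq I$, it vanishes $\nu$-almost everywhere by the induction hypothesis, because drift and noise vanish at consensus. On $\XX_I$, the operator $\LL$ is the generator of \eqref{eq:CBS} with $|I|$ particles. By \eqref{eq:limit} and Echeverr\'ia's theorem, $\nu|_{\XX_I}$ is invariant for that system. Now Theorem~\ref{thm:none}(ii) applies.

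\emph{Step 2: $\nu(\XX_I)=0$ if $K:=|I|>3+3/\beta$.} Again by downward induction, we may assume $\nu(\XX_{I'})=0$ for all $I'\supsetneq I$. The condition on $K$ lets us fix $\eps\in(0,1)$ with $b(K-3-2\eps)>K$.

Let $\chi\in C_c^\infty((\R^d)^I;[0,1])$ be supported in $\{Q_I<\frac12\}$. Put $h:=-\log Q_I$ and $f:=\chi^4h\ge0$. On the compact set $\mathcal S:=\{(x_i)_{i\in I}\in\operatorname{supp}\chi\}\subset\overline\XX$ we have $\ttr_I\le C$ and $w_{ii}\ge c$ for $i\in I$. Therefore $|\m_i-x_i|^2\le\ttr_I/w_{ii}\le C\ttr_I$ there. Since $h^2Q_I$ is bounded on $\mathcal S$, we obtain
\[
|\LL\chi^4|\le C\chi^2\sqrt{\ttr_I},\qquad|\Gamma(\chi^4,h)|\le C\chi^3\frac{\ttr_I}{\sqrt{Q_I}},\qquad\Gamma(f)\le C\chi^4\frac{\ttr_I}{Q_I}.
\]
We insert these bounds into $\LL f=\chi^4\LL h+h\LL\chi^4+2\Gamma(\chi^4,h)$. By Lemma~\ref{lem:cluster} and Young's inequality, for a small $\eps'>0$,
\[
\LL f+\eps'\Gamma(f)\le g:=\chi^4\big(2-2b(K-3-2\eps)w_I\big)+C\big(M_I+h^2Q_I+\ttr_I\big)1_{\mathcal S}.
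\]
With $h^2Q_I:=0$ on $\{Q_I=0\}$, the function $g$ is bounded and upper semicontinuous on $\overline\XX$.

By Lemma~\ref{lem:cluster}, It\^o's formula applies to $f(X_t)$ for all times. Its local martingale part $\mathcal N$ has $\langle\mathcal N\rangle_T=2\int_0^T\Gamma(f)\d t$. The non-negative local martingale $\exp(\eps'\mathcal N-\frac12\eps'^2\langle\mathcal N\rangle)$ has almost surely bounded paths. Hence
\[
0\le f(X_T)\le\int_0^Tg(X_t)\d t+O(1),
\]
and so $\int g\d\nu\ge0$ for every limit point $\nu$.

By Step~1 and the induction hypothesis, $\nu$-almost every point of $\mathcal S$ lies in $\XX_I$ and has $Q_I=0$. At such points $M_I=\ttr_I=0$ and $w_I=1/K$, so $g=-c\chi^4$ with $c>0$. Thus $\int\chi^4\d\nu=0$. Countably many sets $\{\chi>0\}$ cover $\{Q_I=0\}$, which gives $\nu(\XX_I)=0$.
\end{proof}

\subsection{Ergodicity for wide kernels}\label{ss:wide}

We now show that the constant in Definition~\ref{def:escape} cannot be improved. In this section
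\begin{equation}\label{eq:wide}
d=1,\qquad V(x)=\tfrac12x^2,\qquad\beta\kappa^2>1,\qquad J>\max\{9,\,6+6/\beta\}.
\end{equation}
Completing the square gives
\[
w_j(x)\propto\exp\big(-\alpha(x_j-\vartheta x)^2\big),\qquad\alpha:=\frac{1+\beta\kappa^2}{2\kappa^2},\qquad\vartheta:=\frac1{1+\beta\kappa^2}<\frac12.
\]
For $\emptyset\neq S\subset[J]$, let $w^S_j$ and $\m^S$ be the weights and the mean computed from the particles in $S$ only. Write $d_j:=|x_j-\vartheta x|$. If $j,k\in S$ and $d_j\ge d_k$, then $w_j^S(x)\le e^{-\alpha(d_j-d_k)^2}$. Therefore
\begin{equation}\label{eq:nearest}
|\m^S(x)-\vartheta x|\le\Big(\sum_{j\in S}w^S_j(x)d_j^4\Big)^{1/4}\le|x_k-\vartheta x|+C\qquad\text{for all }k\in S.
\end{equation}

The noise acting on a particle can be as large as its distance to the origin. We therefore use a Lyapunov function that is affine in each coordinate away from the origin. Let $\psi\ge0$ be smooth with $\psi(x)=|x|$ for $|x|\ge1$. Let $\varphi\ge0$ be smooth on $(0,\infty)$, equal to $-\log$ on $(0,\frac12]$ and to zero on $[1,\infty)$. For constants $\Lambda,\gamma\ge1$ define
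\[
G:=\prod_{i=1}^J\big(\Lambda+\psi(x_i)\big),\qquad H:=\sum_{|I|\ge J/2}\gamma^{|I|}\varphi(Q_I)
\]
on the set $\Omega:=\{Q_I>0\text{ whenever }|I|\ge J/2\}$. By Lemma~\ref{lem:cluster}, the process never leaves $\Omega$.

\begin{proposition}\label{prop:lyap}
Assume \eqref{eq:wide}. For $\Lambda$ and $\gamma$ large there is a compact set $\mathcal K\subset\XX\setminus\DD$ such that $\LL(G+H)\le-\frac12+C1_{\mathcal K}$ on $\Omega$.
\end{proposition}

\begin{proof}
We first collect three estimates.

(a) We have $\LL G=G\sum_i\ell_i$, where
\[
\ell_i:=\frac{\psi'(x_i)(\m_i-x_i)+b\,\Cov_i\psi''(x_i)}{\Lambda+\psi(x_i)}.
\]
By \eqref{eq:nearest} with $k=i$, we have $|\m_i|\le|x_i|+C$ and $\Cov_i\le C(1+x_i^2)$. So $\ell_i\le C_0/\Lambda$ with $C_0$ independent of $\Lambda$. We fix $\Lambda$ with $JC_0/\Lambda\le(1-2\vartheta)/2$.

(b) If $Q_I\le1$, then \eqref{eq:nearest} gives $M_I\le C(1+|\bar x_I|)^4$. Hence $\LL\varphi(Q_I)\le C(1+|\bar x_I|)^4$. This follows from Lemma~\ref{lem:cluster} if $Q_I\le\frac12$, and from the bounds on $\m_i$ and $\Cov_i$ otherwise. If in addition $|I|\ge J/2\ge5$, then $G\ge c(1+|\bar x_I|)^5$. Consequently,
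\[
\LL H\le C\min\{(1+|X|)^4,\ G^{4/5}\}.
\]

(c) Along a sequence of configurations, call $S\subset[J]$ \emph{tight} if $Q_S\to0$, $M_S\to0$ and $w_S\to1/|S|$. By \eqref{eq:wide} there is $\eps\in(0,1)$ with $c_0:=2b(1-(6+2\eps)/J)-2>0$. Let $S$ be tight with $|S|\ge J/2$. Lemma~\ref{lem:cluster} gives $\LL\varphi(Q_S)\le-c_0+o(1)$, and $\LL\varphi(Q_I)\le2+o(1)$ for $I\subset S$ with $|I|\ge J/2$. We fix $\gamma\ge1$ with $c_0\gamma\ge2^{J+1}+1$. Then the subsets of $S$ together contribute at most $-1+o(1)$ to $\LL H$.

By (b), $\LL(G+H)$ is bounded above on bounded sets. It therefore suffices to show that every sequence in $\Omega$ which leaves all compact subsets of $\XX\setminus\DD$ has a subsequence with $\limsup\LL(G+H)\le-1$. We pass to subsequences freely, and constants may now depend on the sequence. Put $R:=\max_i|x_i|$ and $r:=\min_i|x_i|$.

\emph{Case 1: The sequence converges to a point of $\DD$.} Then $\LL G\to0$ and $[J]$ is tight, so (c) applies.

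\emph{Case 2: $R\to\infty$ and $r/R\to0$.} For an outermost particle $i$, \eqref{eq:nearest} gives $|\m_i|\le2\vartheta R+r+C$, so $\ell_i\le-(1-2\vartheta)+o(1)$. By (a) and (b), $\LL(G+H)\le-cG+CG^{4/5}\to-\infty$.

\emph{Case 3: $R\to\infty$ and $r\ge cR$.} Then $G\ge cR^J$. We may assume that the signs of the particles are constant along the sequence. This splits $[J]$ into one or two non-empty \emph{sides}. Consider a side $S$, by symmetry the positive one, and let $\Delta_S$ be its diameter. For $i\in S$ put $\omega_i:=\sum_{j\notin S}w_{ij}$. Then $\m_i\le(1-\omega_i)\m^S(x_i)$, and so
\[
\sum_{i\in S}\ell_i\le\Phi_S-c\sum_{i\in S}\omega_i,\qquad\text{where }\Phi_S:=\sum_{i\in S}\frac{\m^S(x_i)-x_i}{\Lambda+x_i}.
\]
We claim that $\Phi_S\le-c\min\{\Delta_S^2,R^{-2}\}$.

Suppose first that $\Delta_S\ge cR$. Let $i$ be the outermost and $k$ the innermost particle of $S$. By \eqref{eq:nearest},
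\[
\m^S(x_i)\le\max\{x_k,\,2\vartheta x_i-x_k\}+C\le x_i-cR.
\]
The other terms of $\Phi_S$ are at most $C/R$, so $\Phi_S\le-c$.

Suppose now that $\Delta_S=o(R)$. For $i,j,k\in S$ with $x_j\le x_k$ we then have $w^S_k(x_i)\le e^{-cR(x_k-x_j)}w_j^S(x_i)$. Hence all terms in the identity
\[
\bar x_S-\m^S(x_i)=\frac1{|S|}\sum_{\{j,k\}\subset S}\big(w^S_j(x_i)-w_k^S(x_i)\big)(x_k-x_j)
\]
are non-negative. The innermost particle has weight at least $1/|S|$, so the extreme pair contributes at least $c\min\{R\Delta_S^2,\Delta_S\}$. Moreover, $\sum_{i\in S}(\bar x_S-x_i)/(\Lambda+x_i)\le C\Delta_S^2/R^2$, because the numerators sum to zero. Thus
\[
\Phi_S\le-c\min\{\Delta_S^2,\Delta_S/R\}+C\Delta_S^2/R^2.
\]
The last term is absorbed since $\Delta_S=o(R)$, and the claim follows.

Summing over the sides, we have shown
\[
\LL G\le-cR^J\mathcal E,\qquad\mathcal E:=\sum_S\min\{\Delta_S^2,R^{-2}\}+\sum_i\omega_i.
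\]
If $\mathcal E\ge R^{-5}$, then $J\ge10$ and (b) give $\LL(G+H)\le-cR^5+CR^4\to-\infty$.

Otherwise $R\Delta_S\to0$ and $R^4\omega_i\to0$ for all $S$ and $i$. For $i\in S$ and $x$ in the convex hull of $S$, we have $w_j(x)/w_{ij}=e^{O(R\Delta_S)}$ for all $j$. We also have $w_{ij}/w_{ik}=e^{O(R\Delta_S)}$ for $j,k\in S$. Thus $w_S\to1/|S|$ and $M_S\le C(\Delta_S^4+R^4\max_i\omega_i)\to0$, so each side is tight. Sets $I$ that meet both sides have $Q_I>1$ and do not contribute to $\LL H$, and some side has at least $J/2$ elements. By (c), $\LL H\le-1+o(1)$. Since $\LL G\le0$, this concludes the proof.
\end{proof}

\begin{theorem}\label{thm:wide}
Under \eqref{eq:wide}, the system \eqref{eq:CBS} has exactly one invariant probability measure $\mu$ with $\mu(\DD)=0$. For every $X_0\notin\DD$ and every Borel set $\mathcal A$, we have $\PP_{X_0}(X_t\in\mathcal A)\to\mu(\mathcal A)$ as $t\to\infty$.
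\end{theorem}

\begin{proof}
Start the process in $\Omega$. Since $G+H\ge0$, Proposition~\ref{prop:lyap} and a localized Dynkin formula give $\liminf_T\EE\,\nu_T(\mathcal K)>0$. So with positive probability there is a limit point $\nu$ which satisfies \eqref{eq:limit} and $\nu(\mathcal K)>0$. By Echeverr\'ia's theorem, $\nu|_\XX$ is invariant. The process leaves neither $\DD$ nor, by Lemma~\ref{lem:cluster}, its complement. Normalizing $\nu|_{\XX\setminus\DD}$ therefore yields $\mu$.

The open set $\XX\setminus\DD$ is connected, and on it $\LL$ is elliptic with smooth coefficients. Hence the transition probabilities have positive densities there and are mutually equivalent. By Doob's theorem \cite[Theorem 4.2.1]{DZ}, an invariant probability measure of such a process is unique, and all transition probabilities converge to it setwise.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian targets}

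Consider the setting of the invariance result in \cite{BRW}, with a Gaussian kernel of covariance $\Sigma_1$ and a Gaussian target $\rho^\star$ of covariance $\Sigma_2$. The substitution $x\mapsto\Sigma_1^{-1/2}x$ reduces it to our setting with $\kappa=1$. Theorem~\ref{thm:none}(i) applies if $\Sigma_2-\beta\Sigma_1$ has a positive eigenvalue. Theorems~\ref{thm:none}(ii) and~\ref{thm:evap} apply if this matrix is positive definite.

In the latter case, draw the initial particles independently from $\rho^\star$. The mean-field equation has the constant solution $\rho^\star$. (It is written in divergence form in \cite{BRW}. This agrees with the It\^o form at $\rho^\star$, where the local covariance is constant.) Let $\operatorname{dist}(\rho,\rho')$ be the supremum of $|\int f\d(\rho-\rho')|$ over $1$-Lipschitz functions $f$ with values in $[0,1]$. Testing with compactly supported $f$ for which $\int f\d\rho^\star$ is close to one, we obtain from \eqref{eq:evap} that
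\[
\liminf_{T\to\infty}\frac1T\int_0^T\EE\operatorname{dist}(\rho_t,\rho^\star)\d t\ge1-\frac{3+3/\beta}J.
\]
So the long-time error tends to its largest possible value as $J\to\infty$, and propagation of chaos cannot hold uniformly in time at any rate.

For $d=1$ and $J>\max\{9,6+6/\beta\}$ we obtain a dichotomy. An invariant probability measure off the consensus set exists if $\beta\Sigma_1>\Sigma_2$ and does not exist if $\beta\Sigma_1<\Sigma_2$.

\subsection{Multimodal and non-Gaussian targets}

Let $\exp(-V)$ be proportional to a finite Gaussian mixture with precision matrices $P_l$. Then the limit in Definition~\ref{def:escape} holds with $p=2$ and $q=\min_le\cdot P_le$. Hence Theorem~\ref{thm:evap} applies for all sufficiently small $\kappa$.

The bimodal experiment in \cite{BRW} has $P_1=\operatorname{diag}(2,10)$, $P_2=\operatorname{diag}(\frac14,4)$, $\beta=1$, $J=400$ and $\kappa\in\{0.4,0.6,0.8\}$. For all three widths the first coordinate axis is an escape direction, so no invariant probability measure charges the non-collinear ensembles. For $\kappa=0.4$ we have $\beta\kappa^2q\le0.64$ in every direction. Outside a set of times of density zero, any given ball then contains at most six of the $400$ particles. This does not contradict the simulations in \cite{BRW}, which cover a bounded time interval.

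Finally, if $V(x)/|x|^p$ tends to a positive constant as $|x|\to\infty$ for some $0<p<2$, Theorem~\ref{thm:evap} applies for all $\beta$ and $\kappa$.

\section{Conclusion and outlook}

The mean-field unbiasedness of polarized CBS holds for every kernel width, but a long-time guarantee for finite ensembles cannot. For the standard Gaussian target it requires $\beta\kappa^2\ge1$ in every dimension. In one dimension, the strict inequality and a sufficiently large ensemble ensure that an equilibrium exists. Narrowing the kernel in order to separate modes thus forces a corresponding increase of $\beta$.

We have not settled the critical case $\beta\kappa^2=1$ or the existence of equilibria for wide kernels when $d\ge2$. We also do not know how close the measure in Theorem~\ref{thm:wide} is to a product of Gaussians. Our constants depend on $J$, and the time at which evaporation becomes visible may grow very quickly with $J$. Lastly, the proofs use both the self-weight $w_{ii}$ and the precise form of \eqref{eq:CBS}. They do not cover time discretizations, leave-one-out weights, or the corrected dynamics of \cite{BBPNS}, and it would be useful to know which of these modifications restore recurrence.

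\end{document}
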